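\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\GG}{\mathit{GG}}
\newcommand{\HH}{\widehat H_{N,k}}

\title{A dimension-free central limit theorem for nearest neighbour entropy estimation and the entropy test for generalized Gaussian distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Berry--Esseen bound $N^{-c}$, uniform over all dimensions $m\ge1$, for the $k$th nearest neighbour estimator of Shannon entropy and for the maximum entropy test statistic built on it. The bound holds on a class of isotropic densities containing the generalized Gaussian laws, with no relation between $m$ and the sample size $N$. The root-$N$ rate does not persist: for shape parameter $s$ and $m/\log N\to\infty$, the variance is $mN^{-s/(s+2)+o(1)}$. For generalized Gaussian data we also show that the estimator is $L^2$ consistent if and only if $mN^{-4/m}\to0$, and that the power of the test against a lighter-tailed alternative drops from one to zero at an explicit value of $mN^{-4/m}$.
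\end{abstract}

\section{Introduction}
We study how nearest neighbour estimation of the Shannon entropy
\[
H(f)=-\int_{\R^m}f(x)\log f(x)\,dx
\]
behaves when the dimension $m$ is not small compared with the sample size $N$. Our starting point is the goodness-of-fit test of Cadirci, Evans, Leonenko and Makogin \cite{CELM} for the generalized Gaussian law $\GG(m,s)$. It compares the estimator of \cite{KL,Goria} with the largest entropy allowed by the $s$th sample moment. Those authors prove consistency for fixed $m$. Their simulations suggest a normal null distribution for each dimension and shape considered, and they leave the distribution to Monte Carlo methods.

For fixed $m$ the estimator is well understood. Its $L^1$ consistency for $k=1$ is characterised in \cite{DG}. Central limit theorems for nearest neighbour sums go back to \cite{BB}, and were obtained for entropy estimators in \cite{PY,DF,BSY}; for rates see \cite{Chatterjee,LSY,SBP,CS}. The constants in these results depend on $m$. Chatterjee \cite{Chatterjee} makes the dependence explicit, and it is exponential, so that his bound is void when $m/\log N\to\infty$. Limit theorems in growing dimension are known for geometric graphs on homogeneous Poisson processes \cite{GT,BHRW}. High-dimensional tests for Gaussian and generalized Gaussian laws, based on two-sample neighbour counts instead of entropy, are proposed in \cite{CX,CU}.

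The obstacle in high dimension is the presence of \emph{hubs}, points of unusually small norm which are nearest neighbours of very many others \cite{NRT,RNI}. We show that once $m$ is of order $\log N$, these rare points carry almost all the variance of the estimator and inflate it by a power of $N$. Sums dominated by rare terms may have normal or stable limits \cite{BBM}. Our main theorem states that here the limit is always normal, with a polynomial error bound which does not depend on $m$. To our knowledge this is the first such result for an entropy estimator of this type. The key step is a convexity inequality, Lemma~\ref{lem:rate}(c), which says that the hubs responsible for the variance occur in large numbers in every typical sample. For Student data the conclusion is false.

We also determine the dimensions in which the maximum entropy principle yields a valid test. The boundary is at $m\sim4\log N/\log\log N$. Beyond it, data with lighter tails than the null are rejected with probability tending to zero.

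Section~\ref{sec:est} contains the main theorem and preliminary estimates. The proof occupies Section~\ref{sec:low}, for $m=o(\log N)$, and Section~\ref{sec:high}, for all larger $m$. We compute the variance exponent and the bias for $\GG(m,s)$ in Section~\ref{sec:GG}, and the power of the test in Section~\ref{sec:test}. The Student example is given in Appendix~\ref{app}.

\section{Entropy estimation}\label{sec:est}
Fix $k\ge1$. Let $\mathcal X_N=\{X_1,\dots,X_N\}$ consist of independent vectors in $\R^m$ with law $\mu$ and density $f$, and let $X,Y$ be further independent copies. Write $\rho_k(x,\mathcal X)$ for the Euclidean distance from $x$ to its $k$th nearest neighbour in $\mathcal X\setminus\{x\}$, $B_r(x)$ for the closed ball, $V_m$ for the volume of the unit ball and $\psi$ for the digamma function. For $s>0$, the estimator and the test statistic of \cite{CELM} are
\begin{align*}
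\HH&=\frac mN\sum_{i=1}^N\log\rho_k(X_i,\mathcal X_N)+\log V_m+\log(N-1)-\psi(k),\\
T_{N,k}(m,s)&=\HH-\frac ms\log\Big(\frac1N\sum_{i=1}^N\|X_i\|^s\Big)-\frac ms\log c_1(m,s),
\end{align*}
where $c_1(m,s)=(se/m)\,(V_m\Gamma(m/s+1))^{s/m}$. The law $\GG(m,s)$ has density
\[
f(x)=\frac{\tau^{m/s}}{V_m\Gamma(m/s+1)}\exp(-\tau\|x\|^s)
\]
for some $\tau>0$. Rescaling the data adds the same constant to $\HH$ and $H(f)$, and leaves $T_{N,k}$ unchanged.

We shall use the following two results.

\begin{theorem}[\cite{CELM}]\label{thm:CELM}
Fix $m$. Let $f$ be bounded and positive, with $\E\|X\|^s<\infty$. Then $\HH\to H(f)$ in $L^2$. Moreover, $T_{N,k}(m,s)$ converges in probability to a constant, which is zero if $X\sim\GG(m,s)$ and negative otherwise.
\end{theorem}

\begin{theorem}[{\cite[Theorem 3.4]{Chatterjee}}]\label{thm:Ch}
Let $N\ge4$, and let $f_i$ be a function of $X_i$ and its $k$ nearest neighbours, with $\|f_i\|_p\le A$ for all $i$ and some $p\ge8$. Put $\sigma^2=N^{-1}\Var\sum_if_i$. The Wasserstein distance between the standardised sum $\sum_i f_i$ and the standard normal law is at most
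\[
C\alpha(m)^3\Big(\frac{k^4A^2}{\sigma^2N^{(p-8)/2p}}+\frac{k^3A^3}{\sigma^3N^{(p-6)/2p}}\Big),
\]
where $C$ is universal and $\alpha(m)$ is the least number of $60^\circ$ cones covering $\R^m$.
\end{theorem}

Fix $0<s_-\le s_+<\infty$. Let $\mathcal F_m$ be the class of densities on $\R^m$ of the form
\begin{equation}\label{eq:class}
f(x)=\exp\big(-g(\log\|x\|)\big),\qquad g\in C^2(\R),\quad g'>0,\quad s_-\le g''/g'\le s_+.
\end{equation}
The ratio $g''/g'$ is a local shape parameter, and it equals $s$ for $\GG(m,s)$. The class also contains every density proportional to $\exp(-\sum_j\tau_j\|x\|^{t_j})$, for a finite sum with $\tau_j>0$ and $t_j\in[s_-,s_+]$. With $\Phi$ the standard normal distribution function, put
\[
\Delta(S)=\sup_{t\in\R}\Big|\prob\Big(\frac{S-\E S}{\sqrt{\Var S}}\le t\Big)-\Phi(t)\Big|.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let $S_N$ be either $\HH$ or $T_{N,k}(m,s)$.
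\begin{enumerate}
\item[(i)] There are $c>0$ and $N_0$, depending only on $k,s,s_-,s_+$, such that
\[
\sup_{m\ge1}\ \sup_{f\in\mathcal F_m}\Delta(S_N)\le N^{-c}\qquad\text{for all }N\ge N_0.
\]
\item[(ii)] If $m=o(\log N)$, then $\Var S_N=N^{-1+o(1)}$ uniformly over $\mathcal F_m$. For each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\Var S_N\ge mN^{-1+c_\varepsilon}$ for all large $N$, all $m\ge\varepsilon\log N$ and all $f\in\mathcal F_m$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem covers the null hypothesis and the alternatives in $\mathcal F_m$. Under the null, the mean and variance of $T_{N,k}$ depend only on $(N,k,m,s)$, so normal critical values give a level error of at most $N^{-c}$ in every dimension. The exponent $c$ comes from a compactness argument and is not explicit.
\end{remark}

From now on $N$ is large, and
\[
L=\log N,\qquad \ell=N^{-1/m},\qquad U=\log\|X\|.
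\]
Positive constants $c,C$ may change from line to line, but do not depend on $N$ or $m$. In this section and the next they do not depend on $f\in\mathcal F_m$ either. By \eqref{eq:class}, $g'$ increases from $0$ to $\infty$, so we may rescale the data to have $g'(0)=m$. For $\GG(m,s)$ this means $\tau=m/s$. The density of $U$ is then
\[
\pi_0e^{-m\mathcal I(u)},\qquad \mathcal I(u)=\frac{g(u)-g(0)}m-u,\qquad \pi_0=mV_me^{-g(0)}.
\]
For $\GG(m,s)$ the function $\mathcal I$ is $\mathcal I_s(u)=(e^{su}-1)/s-u$, which is strictly increasing in $s$ for each $u\neq0$.

\begin{lemma}\label{lem:basic}
Fix $p\ge1$ and an integer $j\ge1$.
\begin{enumerate}
\item[(a)] We have $c\sqrt m\le\pi_0\le C\sqrt m$ and $\prob(|U|>t)\le Ce^{-cm\min(t,t^2)}$. Further, $\E e^{-U/2}\le C$ and $\|e^{sU}-1\|_p\le C/\sqrt m$.
\item[(b)] $\mu(B_r(x))\le(Cr)^m$ for all $x$ and $r$.
\item[(c)] With $\rho=\rho_j(X_1,\mathcal X_N)$, we have $\prob(\rho>e^t\ell)\le Ce^{-cmt}$ for $t\ge4$, and $\|\log(\rho/\ell)\|_p\le C$.
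\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:class}, $g'(u)/m$ lies between $e^{s_-u}$ and $e^{s_+u}$. Hence $\mathcal I_{s_-}\le\mathcal I\le\mathcal I_{s_+}$, and in particular $\mathcal I(u)\ge c\min(|u|,u^2)$. This gives the order of $\pi_0$, the tail bound and $\|U\|_{2p}\le C/\sqrt m$. For fixed $q\ge-1/2$ we have $qu\le\frac34\mathcal I_{s_-}(u)+C$, so
\[
\E e^{qU}\le C\pi_0\int e^{-m\mathcal I(u)/4}\,du\le C.
\]
The last bound follows from $|e^{sU}-1|\le s|U|(1+e^{sU})$ and the Cauchy--Schwarz inequality.

(b) Since $g(0)-g(-\infty)\le m/s_-$, we have $V_m\|f\|_\infty\le\pi_0e^{m/s_-}/m\le C^m$.

(c) By volume comparison,
\begin{equation}\label{eq:cells}
\text{for $r\le2R$, the ball $B_R(0)$ splits into at most $(6R/r)^m$ cells of diameter at most $r$.}
\end{equation}
Take $r=e^t\ell$ and $R=e^{t/2}$. If $r\le2R$, each cell contains at most $j$ sample points whose $j$th neighbour distance exceeds $r$. So $N\prob(\rho>r,\|X_1\|\le R)\le j(6R/r)^m$. If $r>2R$, then $\rho>r$ forces one of $X_1,\dots,X_{j+1}$ to lie outside $B_R(0)$. In both cases
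\[
\prob(\rho>e^t\ell)\le(j+1)\prob(U>t/2)+j(6e^{-t/2})^m.
\]
This is the first claim. By (b), $\prob(\rho\le e^{-t}\ell)\le(Ce^{-t})^m$, and the moment bound follows.
\end{proof}

Next we reduce both statistics to a sum. Put $\chi=0$ if $S_N=\HH$, and $\chi(x)=(\|x\|^s/\E\|X\|^s-1)/s$ if $S_N=T_{N,k}$. By Lemma~\ref{lem:basic}(a), $c\le\E\|X\|^s\le C$ and $\|\chi(X)\|_p\le C/\sqrt m$. Define
\[
W=\sum_{i=1}^N\big[\log(\rho_k(X_i,\mathcal X_N)/\ell)-\chi(X_i)\big].
\]

\begin{lemma}\label{lem:lin}
$\Var(S_N-mW/N)\le CN^{-2}$.
\end{lemma}

\begin{proof}
For $\HH$ the difference is constant. For $T_{N,k}$ let $Z_i=\|X_i\|^s/\E\|X\|^s$, with sample mean $\bar Z$. Up to a constant the difference is $\frac ms(\bar Z-1-\log\bar Z)$, and $0\le z-1-\log z\le(z-1)^2/z$. The Marcinkiewicz--Zygmund inequality gives $\|\bar Z-1\|_8^2\le C/(mN)$. For $N\ge8s$, the AM--GM and Jensen inequalities give
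\[
\E\bar Z^{-4}\le(\E Z_1^{-4/N})^N\le(\E Z_1^{-1/(2s)})^{8s}\le C.
\]
H\"older's inequality completes the proof.
\end{proof}

Such remainders are removed by the following elementary fact. If $\Var(S-S')\le\varepsilon^2\Var S'$ with $\varepsilon\le1/2$, then
\begin{equation}\label{eq:pert}
\tfrac14\le\frac{\Var S}{\Var S'}\le\tfrac94,\qquad\Delta(S)\le\Delta(S')+C\varepsilon^{2/3}.
\end{equation}
Indeed, the standardised variables differ by at most $2\varepsilon$ in $L^2$, and Chebyshev's inequality applies.

\section{Dimensions of smaller order than $\log N$}\label{sec:low}
Theorem~\ref{thm:Ch} applies in this range once we have a lower bound for the variance which decays at most exponentially in $m$. We obtain it from tight clusters of $k+1$ points.

\begin{lemma}\label{lem:varlow}
$\Var W\ge C^{-m}N$.
\end{lemma}

\begin{proof}
Let $F(\mathcal X)=\sum_{x\in\mathcal X}\log(\rho_k(x,\mathcal X)/\ell)$, $\mathcal Y=\{X_{k+2},\dots,X_N\}$ and $n=N-k-1$. For $\mathbf x=(x_1,\dots,x_{k+1})$ put $\mathcal Y_{\mathbf x}=\mathcal Y\cup\{x_1,\dots,x_{k+1}\}$ and
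\[
\varphi(\mathbf x)=\E\big[F(\mathcal Y_{\mathbf x})-F(\mathcal Y)\big].
\]
For $A\subseteq\{1,\dots,k+1\}$, let $\varphi_A$ be $\varphi$ with the variables $x_i$, $i\notin A$, integrated against $\mu$. Since $k+1\ge2$, the terms $\chi(X_i)$ do not affect the kernel of order $k+1$ in the Hoeffding decomposition of $W$ (see \cite{ES}). That kernel is $\varphi^*=\sum_A(-1)^{k+1-|A|}\varphi_A$. By orthogonality,
\begin{equation}\label{eq:hoeff}
\Var W\ge\binom N{k+1}\E\varphi^*(X_1,\dots,X_{k+1})^2.
\end{equation}
Adding points does not increase any neighbour distance, so
\begin{equation}\label{eq:cluster}
\varphi(\mathbf x)\le(k+1)\log\big(\operatorname{diam}\{x_1,\dots,x_{k+1}\}/\ell\big).
\end{equation}

We now bound $\varphi_A$ for proper subsets $A$. For $y\in\mathcal Y$,
\[
0\le\log\frac{\rho_k(y,\mathcal Y)}{\rho_k(y,\mathcal Y_{\mathbf x})}\le\sum_{i}\log^+\frac{\rho_k(y,\mathcal Y)}{\|y-x_i\|}.
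\]
For any $j\ne i$,
\[
\min\{\rho_1(x_i,\mathcal Y),\|x_i-x_j\|\}\le\rho_k(x_i,\mathcal Y_{\mathbf x})\le\rho_k(x_i,\mathcal Y).
\]
As $A$ is proper, for each $i$ we can choose $j\ne i$ so that at least one of $x_i,x_j$ is integrated out. The integral of $\log^+(\ell/\|x_i-x_j\|)$ is then at most $C$, by Lemma~\ref{lem:basic}(b). Hence
\[
|\varphi_A(\mathbf x)|\le C+(k+1)\,\E b(X)+\sum_{i\in A}b(x_i),
\]
where
\[
b(x)=n\,\E\log^+\frac{\rho_k(X_N,\mathcal Y)}{\|X_N-x\|}+\E\Big|\log\frac{\rho_1(x,\mathcal Y)}\ell\Big|+\E\Big|\log\frac{\rho_k(x,\mathcal Y)}\ell\Big|.
\]
In the sample $\mathcal Y\cup\{X\}$, the rank of $X$ among the neighbours of $X_N$ is uniform on $\{1,\dots,n\}$ and independent of the ordered distances $\rho_1<\dots<\rho_n$ from $X_N$. So the first term of $b(X)$ has mean at most $k\E\log(\rho_{k+1}/\rho_1)$. Lemma~\ref{lem:basic}(c), for sample size $n+1$, gives $\E b(X)\le C$.

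Thus, for a large constant $R$, the set $G=\{x:\|x\|\le R,\ b(x)\le R\}$ has $\mu(G)\ge1/2$. By \eqref{eq:cluster} there is a constant $\varepsilon\in(0,1)$ such that $\varphi^*\le-1$ whenever all $x_i$ lie in $G$ and their diameter is at most $\varepsilon\ell$. By \eqref{eq:cells}, $G$ splits into at most $N(6R/\varepsilon)^m$ cells of this diameter. By Jensen's inequality, $X_1,\dots,X_{k+1}$ fall into a common cell with probability at least $2^{-k-1}N^{-k}(6R/\varepsilon)^{-mk}$. Now use \eqref{eq:hoeff}.
\end{proof}

\begin{proposition}\label{prop:low}
If $m=o(L)$, then $\Var S_N=N^{-1+o(1)}$ and $\Delta(S_N)\le N^{-1/8+o(1)}$.
\end{proposition}

\begin{proof}
Here $\alpha(m)\le C^m=N^{o(1)}$, and the summands of $W$ are bounded in every $L^p$. The square of the largest summand in absolute value therefore has mean at most $N^{o(1)}$. By Stone's cone argument \cite{Stone}, replacing one sample point changes at most $C^m$ summands. The Efron--Stein inequality \cite{ES} and Lemma~\ref{lem:varlow} give $\Var W=N^{1+o(1)}$.

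Theorem~\ref{thm:Ch} with $p=16$ bounds the Wasserstein distance by $N^{-1/4+o(1)}$, and $\Delta(W)$ is at most twice the square root of that distance. Lemma~\ref{lem:lin} and \eqref{eq:pert} transfer both statements to $S_N$.
\end{proof}

\section{Dimensions of order $\log N$ and larger}\label{sec:high}
In this section we consider a sequence of triples $(N,m,f)$ with $N\to\infty$ and
\[
a:=L/m\to a_0\in[0,\infty).
\]
Constants may depend on the sequence. Put $\xi_x=a^{-1/2}\log\|x\|$. The density of $\xi_X$ is $\sqrt a\,\pi_0N^{-I_N}$, where $I_N(\xi)=\mathcal I(\sqrt a\,\xi)/a$ and $\sqrt a\,\pi_0$ is of order $\sqrt L$. By \eqref{eq:class}, $I_N''(\xi)=g''(\sqrt a\,\xi)/m$ is bounded away from $0$ and $\infty$ on compact sets. Passing to a subsequence, we assume that $I_N$ converges locally uniformly to a strictly convex $C^1$ function $I$, with $I(0)=I'(0)=0$.

\subsection{Rate functions}
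Let $\omega$ be the cosine of the angle between $X$ and $Y$. It is independent of their norms and has density $b_m(1-z^2)^{(m-3)/2}$ on $(-1,1)$, where $b_m\sim\sqrt{m/2\pi}$. Since $1-(z+t)^2\le(1-z^2)(1-t^2)$ for $z,t\ge0$,
\begin{equation}\label{eq:cap}
\prob(\omega\ge z)\le(1-z^2)^{(m-3)/2},\qquad0\le z\le1.
\end{equation}
Put $\zeta=\omega/\sqrt a$ and $w(x,y)=a^{-1/2}\log(\|x-y\|/\sqrt2)$. The cosine rule reads
\begin{equation}\label{eq:cos}
\|X-Y\|^2=2e^{\sqrt a(\xi_X+\xi_Y)}\big[\cosh(\sqrt a(\xi_X-\xi_Y))-\omega\big].
\end{equation}
So $w(X,Y)\le v$ if and only if $\zeta\ge Z_a(\xi_X,\xi_Y,v)$, where
\[
Z_a(\xi,\eta,v)=\frac{\cosh(\sqrt a(\xi-\eta))-e^{\sqrt a(2v-\xi-\eta)}}{\sqrt a},\qquad Z_0(\xi,\eta,v)=\xi+\eta-2v.
\]
This function is jointly continuous in $a\ge0$ and $(\xi,\eta,v)$. We write $Z=Z_{a_0}$.

From \eqref{eq:cos} and $|\log(\cosh u-\omega)|\le|u|+|\log(1-\omega)|$ we get
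\[
|w(X,Y)|\le|\xi_X|+|\xi_Y|+|\log(1-\omega)|/\sqrt a.
\]
By \eqref{eq:cap}, $\prob(|\log(1-\omega)|>t)\le2\prob(\omega>1-e^{-t})\le2e^{-cm\min(t,t^2)}$. As $a$ is bounded, this and Lemma~\ref{lem:basic}(a) yield
\begin{equation}\label{eq:tail}
\prob(|\xi_X|>t)+\prob(|w(X,Y)|>t)\le CN^{-ct},\qquad t\ge1.
\end{equation}

For functions $\varphi_N$ with values in $[0,1]$, write $\varphi_N\doteq N^{-\Psi}$ if $-L^{-1}\log\varphi_N(z_N)\to\Psi(z)\in[0,\infty]$ whenever $z_N\to z$. Then $\Psi$ is continuous, and after truncation at any finite level the convergence is locally uniform. With \eqref{eq:tail}, this gives Laplace's principle:
\begin{equation}\label{eq:laplace}
\varphi_N(z,\eta)\doteq N^{-\Psi(z,\eta)}\quad\Longrightarrow\quad\E\varphi_N(z,\xi_Y)\doteq N^{-\min_\eta[I(\eta)+\Psi(z,\eta)]}.
\end{equation}
Let $J(z)=z_+^2/2$ if $a_0=0$. If $a_0>0$, let
\[
J(z)=-\frac{\log(1-a_0z_+^2)}{2a_0}\quad\text{for }z<a_0^{-1/2},\qquad J(z)=\infty\quad\text{otherwise}.
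\]
Then $\prob(\zeta\ge z)\doteq N^{-J(z)}$. The upper bound is \eqref{eq:cap}, and the lower bound follows by integrating the density of $\zeta$ over $[z_+,z_++1/L]$. Hence $p_N(\xi,v)$, defined as $\prob(w(x,Y)\le v)$ for $\xi_x=\xi$, satisfies
\begin{equation}\label{eq:Pi}
p_N\doteq N^{-\Pi},\qquad\Pi(\xi,v)=\min_\eta\big[I(\eta)+J(Z(\xi,\eta,v))\big].
\end{equation}

\begin{lemma}\label{lem:rate}
\begin{enumerate}
\item[(a)] There is a continuous function $v(\xi)$ such that $\Pi(\xi,v)-1$ has the sign of $v(\xi)-v$.
\item[(b)] Put $K(\xi,\eta)=J(Z(\xi,\eta,v(\xi)))$. Then $\min_\eta[I(\eta)+K(\xi,\eta)]=1$. Every minimiser $\eta_0$ has $K(\xi,\eta_0)>0$, and $\eta_0\ne0$ if $\xi=0$.
\item[(c)] Every minimiser $\eta_*$ of $I+2K(\xi,\cdot)$ satisfies $I(\eta_*)<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a), (b) The function $\Pi$ is continuous and non-increasing in $v$. It vanishes for large $v$ and tends to infinity as $v\to-\infty$. Suppose that $0<\Pi(\xi,v)<\infty$, and let $\eta_0$ be a minimiser. Since $J$ is $C^1$ where it is finite, at $\eta_0$ we have
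\begin{equation}\label{eq:foc}
I'(\eta_0)+J'(Z)\,\partial_\eta Z=0.
\end{equation}
If $J(Z)=0$, then $J'(Z)=0$, so $\eta_0=0$ and $\Pi=0$, a contradiction. Thus $J(Z)>0$. Increasing $v$ decreases $Z$ strictly, and hence decreases $\Pi$ strictly. This proves the existence and uniqueness of $v(\xi)$, and its continuity follows from that of $\Pi$. Finally, $\partial_\eta Z(0,0,v)>0$, so \eqref{eq:foc} excludes $\xi=\eta_0=0$.

(c) We first show that $\phi=\sqrt{K(\xi,\cdot)}$ is convex. This is clear if $a_0=0$. If $a_0>0$, then $Z=Ae^{\sqrt{a_0}\eta}+Be^{-\sqrt{a_0}\eta}$ with $A>0$. Such a function is either positive or increasing, and it is convex where it is positive. So $Z_+$ is convex in $\eta$. The function $\sqrt J$ is non-decreasing. It is also convex, since for $z>0$ the square of its derivative is $e^y(e^y-1)/(2y)$ with $y=2a_0J(z)$, which increases with $y$. Hence $\phi=\sqrt{J(Z_+)}$ is convex.

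If $\phi(\eta_*)=0$, then $\eta_*=0$ as above. If $\eta_*=\eta_0$, then $I(\eta_*)=1-K(\xi,\eta_0)<1$. Otherwise put $t=\phi'(\eta_*)(\eta_0-\eta_*)$. We have $I'(\eta_*)=-4\phi(\eta_*)\phi'(\eta_*)$. Strict convexity of $I$ and convexity of $\phi$ give
\[
I(\eta_0)>I(\eta_*)-4\phi(\eta_*)t,\qquad\phi(\eta_0)^2\ge(\phi(\eta_*)+t)_+^2\ge4\phi(\eta_*)t.
\]
Adding these inequalities gives $1>I(\eta_*)$.
\end{proof}

Define $v_N^\pm(\xi)$ by $p_N(\xi,v_N^-(\xi))=1/N$ and $p_N(\xi,v_N^+(\xi))=L^2/N$. By \eqref{eq:Pi} and Lemma~\ref{lem:rate}(a), $v_N^\pm(\xi_N)\to v(\xi)$ whenever $\xi_N\to\xi$. Let
\[
B(x)=\{y:w(x,y)\le v_N^+(\xi_x)\},\qquad Q(y)=N\,\prob(y\in B(X)).
\]
Thus $B(x)$ is the ball of mass $L^2/N$ about $x$, and $Q(y)$ is the expected number of the balls $B(X_i)$ which contain $y$. Two applications of \eqref{eq:laplace} give, for $p\ge1$,
\begin{equation}\label{eq:Lambda}
\E Q(Y)^p=N^{\Lambda(p)+o(1)},\qquad\Lambda(p)=\max_{\xi,\eta}\big\{p\,[1-I(\xi)-K(\xi,\eta)]-I(\eta)\big\}.
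\end{equation}
We put $\gamma=\Lambda(2)$.

\begin{lemma}\label{lem:lyap}
We have $\Lambda(p)>0$ for all $p>1$. There is $p\in(2,3]$ such that $1+\Lambda(p)<\frac p2(1+\gamma)$.
\end{lemma}

\begin{proof}
Taking $\xi=0$ and $\eta=\eta_0$ gives $\Lambda(p)\ge(p-1)I(\eta_0)>0$. For $p\in[2,3]$ let $(\xi_p,\eta_p)$ be a maximiser in \eqref{eq:Lambda}, and let $d_p=1-I(\xi_p)-K(\xi_p,\eta_p)$. Since $\Lambda(p)>0$, we have $0<d_p\le1$, and the maximisers stay bounded. Also $\Lambda(p)\ge\gamma$, so
\[
\gamma\ge2d_p-I(\eta_p)\ge\gamma-(p-2).
\]
Every limit point of $(\xi_p,\eta_p)$ as $p\downarrow2$ is therefore a maximiser for $p=2$. By Lemma~\ref{lem:rate}(c), $I(\eta_p)<1$ for $p$ close to $2$. For such $p>2$,
\[
\Lambda(p)=\tfrac p2\,[2d_p-I(\eta_p)]+(\tfrac p2-1)I(\eta_p)<\tfrac p2\gamma+\tfrac p2-1.\qedhere
\]
\end{proof}

The next lemma will show that interactions between two hubs are negligible.

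\begin{lemma}\label{lem:overlap}
Let $q=\mu(B(X_1)\cap B(X_2))$. Then $\E q^2\le N^{\gamma-3-c}$ for some $c>0$ and all large $N$.
\end{lemma}

\begin{proof}
Write $\theta_x=x/\|x\|$. By \eqref{eq:cap} and \eqref{eq:tail}, there are constants $R$ and $t\in(0,1)$ such that, with probability at least $1-N^{-2}$, the pair $(x,x')=(X_1,X_2)$ satisfies
\begin{equation}\label{eq:good}
|\xi_x|\le R,\qquad|\xi_{x'}|\le R,\qquad\|\theta_x+\theta_{x'}\|\le2t.
\end{equation}
We claim that, for some $c>0$ and all large $N$, all such pairs have $\mu(B(x)\cap B(x'))\le N^{-1-c}$. If not, there is a subsequence of pairs satisfying \eqref{eq:good}, with $\xi_x\to\xi$, $\xi_{x'}\to\xi'$ and $\mu(B(x)\cap B(x'))\ge N^{-1-o(1)}$.

Given $\xi_Y=\eta$, the event $Y\in B(x)\cap B(x')$ reads
\[
\langle\theta_Y,\theta_x\rangle\ge\sqrt a\,z_N,\qquad\langle\theta_Y,\theta_{x'}\rangle\ge\sqrt a\,z_N',
\]
where $z_N=Z_a(\xi_x,\eta,v_N^+(\xi_x))$ and $z_N'$ is defined likewise. Its conditional probability is at most $2\prob(\zeta\ge z_N^*)$, where
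\[
z_N^*=\max\{z_N,\ z_N',\ (z_N+z_N')/(2t)\}.
\]
This is trivial if $z_N^*\le0$ or $z_N^*\in\{z_N,z_N'\}$; in the remaining case add the two inequalities and use \eqref{eq:good}. Let $z,z',z^*$ be the limits, as functions of $\eta$. By \eqref{eq:laplace}, some $\eta$ has $I(\eta)+J(z^*)\le1$. On the other hand, $I(\eta)+J(z)\ge1$ and $I(\eta)+J(z')\ge1$. So all three sums equal $1$, and Lemma~\ref{lem:rate}(b) gives
\[
J(z)=J(z')=J(z^*)\in(0,1].
\]
Then $z=z'=z^*>0$, contradicting $z^*\ge z/t$. The claim follows.

By Fubini's theorem, $\E q=N^{-2}\E Q(Y)^2=N^{\gamma-2+o(1)}$. Since $q\le L^2/N$, we conclude that $\E q^2\le N^{-1-c}\,\E q+L^4N^{-4}$. This proves the lemma with a smaller $c$.
\end{proof}

\subsection{Normal approximation}
Let $w_i=a^{-1/2}\log(\rho_k(X_i,\mathcal X_N)/\sqrt2)$, the $k$th smallest of the numbers $w(X_i,X_j)$, $j\ne i$.

\begin{proposition}\label{prop:high}
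We have $\Var S_N=mN^{-1+\gamma+o(1)}$, and $\Delta(S_N)\le N^{-c}$ for some $c>0$ and all large $N$. Moreover, $\E|w_1-v(0)|\to0$.
\end{proposition}

\begin{proof}
First, we truncate. Fix a maximiser $(\xi_*,\eta_*)$ in \eqref{eq:Lambda} for $p=2$. Let $\tilde w_i$ be the point of $[-M,M]$ nearest to $w_i$. By \eqref{eq:tail} we can choose the constant $M>|v(\xi_*)|+1$ so that
\begin{equation}\label{eq:trunc}
\|w_i-\tilde w_i\|_2\le N\,\big\|(|w(X,Y)|-M)_+\big\|_2\le1/N.
\end{equation}
The variable $p_N(\xi_{X_1},w_1)$ has the $\mathrm{Beta}(k,N-k)$ law, and $\xi_{X_1}\to0$ in probability. By \eqref{eq:Pi} and Lemma~\ref{lem:rate}(a), $w_1\to v(0)$ in probability. By \eqref{eq:trunc}, the convergence also holds in $L^1$.

Second, we compute the H\'ajek projection of $F=\sum_i\tilde w_i$. Let $\beta(u)=\prob(\mathrm{Bin}(N-2,u)=k-1)$. We have $\tilde w_2=M-\int_{-M}^M\ind\{w_2\le v\}\,dv$, and
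\[
\prob(w_2\le v\mid X_1=y,X_2=x)=\prob\big(\mathrm{Bin}(N-2,p_N(\xi_x,v))\ge k\big)+\ind\{w(x,y)\le v\}\,\beta(p_N(\xi_x,v)).
\]
Hence $\E[F\mid X_1=y]=\mathrm{const}+\E[\tilde w_1\mid X_1=y]-D(y)$, where
\[
D(y)=(N-1)\int_{-M}^M\E\big[\ind\{w(X,y)\le v\}\,\beta(p_N(\xi_X,v))\big]\,dv.
\]
Let $R$ be the sum of the Hoeffding components of $F$ of order at least two. Then
\begin{equation}\label{eq:decomp}
\frac W{\sqrt a}=\mathrm{const}+\sum_{i=1}^Nh(X_i)+R+\sum_{i=1}^N(w_i-\tilde w_i),
\end{equation}
where $h(y)=\E[\tilde w_1\mid X_1=y]-D(y)-\chi(y)/\sqrt a$. Note that $\|h(Y)+D(Y)\|_3\le C$.

Since $\beta(u)\le e^{-cL^2}$ for $u\ge L^2/N$, we have $0\le D\le2MQ+1$. Thus $\E D(Y)\le CL^2$, and $\E D(Y)^p\le N^{\Lambda(p)+o(1)}$ for $p>1$. For a lower bound, take $|\xi_y-\eta_*|\le1/L$ and restrict the integral defining $D(y)$ to
\[
|\xi_X-\xi_*|\le1/L,\qquad v_N^-(\xi_X)-1/L\le v\le v_N^-(\xi_X).
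\]
Uniformly in this range, $N^{-1-o(1)}\le p_N(\xi_X,v)\le1/N$, so that $\beta(p_N(\xi_X,v))=N^{o(1)}$. Also $\prob(w(X,y)\le v\mid\xi_X)=N^{-K(\xi_*,\eta_*)+o(1)}$ there. Therefore
\[
D(y)\ge N^{1-I(\xi_*)-K(\xi_*,\eta_*)-o(1)}
\]
on a set of measure $N^{-I(\eta_*)+o(1)}$. This gives $\E D(Y)^2=N^{\gamma+o(1)}$. As $\gamma>0$, it follows that
\[
\Var h(Y)=N^{\gamma+o(1)},\qquad\E|h(Y)-\E h(Y)|^p\le N^{\Lambda(p)+o(1)}\quad(2<p\le3).
\]
Take $p$ from Lemma~\ref{lem:lyap}. The Berry--Esseen inequality for $p$th moments \cite[Chapter V]{Petrov} yields
\begin{equation}\label{eq:BE}
\Delta\Big(\sum_ih(X_i)\Big)\le\frac{CN\,\E|h(Y)-\E h(Y)|^p}{(N\Var h(Y))^{p/2}}\le N^{1+\Lambda(p)-p(1+\gamma)/2+o(1)}\le N^{-c}.
\end{equation}

Third, we bound $R$. Let $\E_j$ denote integration over $X_j$, and let $\mathcal P=(1-\E_1)(1-\E_2)$. This is the orthogonal projection onto the Hoeffding components which involve both $X_1$ and $X_2$. Each component of $R$ involves some pair of points, so $\E R^2\le\binom N2\|\mathcal PF\|_2^2$.

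Let superscripts on $\tilde w_i$ indicate which sample points are deleted before it is computed, and put
\[
\Sigma=(\tilde w_1-\tilde w_1^{(2)})+(\tilde w_2-\tilde w_2^{(1)})+\sum_{i\ge3}\big(\tilde w_i-\tilde w_i^{(1)}-\tilde w_i^{(2)}+\tilde w_i^{(1,2)}\big).
\]
Then $\mathcal PF=\mathcal P\Sigma$ and $|\Sigma|\le4MN$. Outside an event of probability $Ne^{-cL^2}$, every ball $B(X_i)$ contains at least $k$ points $X_j$ with $j\notin\{1,2,i\}$. In that case a point outside $B(X_i)$ affects none of the versions of $\tilde w_i$, so
\[
|\Sigma|\le4M\Big(\ind\{X_2\in B(X_1)\}+\ind\{X_1\in B(X_2)\}+\sum_{i\ge3}\ind\{X_1,X_2\in B(X_i)\}\Big).
\]
The last sum has second moment at most $N(L^2/N)^2+N^2\E q^2$. By Lemma~\ref{lem:overlap} and $\gamma>0$,
\[
\E R^2\le C(NL^4+N^4\E q^2)\le N^{1+\gamma-c}.
\]

Combining this with \eqref{eq:trunc}--\eqref{eq:BE} and \eqref{eq:pert}, we get $\Var W=aN^{1+\gamma+o(1)}$ and $\Delta(W)\le N^{-c}$. Since $m^2a=mL$, Lemma~\ref{lem:lin} and \eqref{eq:pert} give the assertions about $S_N$.
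\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If (i) fails, there are triples $(N_j,m_j,f_j)$ with $N_j\to\infty$ and $\Delta(S_{N_j})>N_j^{-1/j}$. Along a subsequence, either $m=o(L)$, or $a$ and $I_N$ converge as assumed in this section. This contradicts Proposition~\ref{prop:low} or Proposition~\ref{prop:high}. The first part of (ii) is contained in Proposition~\ref{prop:low}. The second follows by the same subsequence argument from Proposition~\ref{prop:high} and $\gamma>0$.
\end{proof}

\section{The generalized Gaussian distribution}\label{sec:GG}
In this section $X\sim\GG(m,s)$ with $\tau=m/s$, and $m=m(N)$ is arbitrary. If $a\to a_0<\infty$, no subsequence is needed in Section~\ref{sec:high}, and
\begin{equation}\label{eq:IGG}
I(\xi)=\mathcal I_s(\sqrt{a_0}\,\xi)/a_0\quad(a_0>0),\qquad I(\xi)=s\xi^2/2\quad(a_0=0).
\end{equation}
The variable $(m/s)\|X\|^s$ has the Gamma law with shape $m/s$ and unit scale. Hence $\E\|X\|^s=1$ and $\E U=O(1/m)$. Stirling's formula gives, as $m\to\infty$,
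\begin{align}
\log(V_mf(x))&=\frac ms(1-\|x\|^s)-\frac12\log\frac{2\pi m}s+o(1),\label{eq:dens}\\
H(f)=\frac ms\log c_1(m,s)&=\log V_m+\frac12\log\frac{2\pi m}s+o(1).\label{eq:ent}
\end{align}

\subsubsection*{Variance}
\begin{theorem}\label{thm:var}
Suppose that $m/\log N\to\lambda\in[0,\infty]$. Then $\HH$ and $T_{N,k}(m,s)$ have variance $mN^{-1+\gamma_s(\lambda)+o(1)}$, where
\[
\gamma_s(0)=0,\qquad\gamma_s(\infty)=\frac2{s+2}.
\]
For $0<\lambda<\infty$, the exponent $\gamma_s(\lambda)$ is the positive number $\Lambda(2)$ given by \eqref{eq:Lambda} and \eqref{eq:IGG} with $a_0=1/\lambda$.
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:low} and~\ref{prop:high}, it remains to evaluate $\Lambda(2)$ for $a_0=0$. With $b=\xi-2v(\xi)$,
\[
\min_\eta\big[I(\eta)+pK(\xi,\eta)\big]=\min_\eta\frac{s\eta^2+p(b+\eta)_+^2}2=\frac{sp}{s+p}\cdot\frac{b_+^2}2.
\]
The case $p=1$ gives $b_+^2/2=(s+1)/s$. Hence $\Lambda(2)=2-2(s+1)/(s+2)=2/(s+2)$.
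\end{proof}

For Gaussian data with $m/\log N\to\infty$, the standard deviation is therefore $\sqrt m\,N^{-1/4+o(1)}$, whatever the fixed value of $k$.

\subsubsection*{Bias}
The bias is governed by the quantity
\[
\kappa=\kappa_N=mN^{-4/m}=m\ell^4.
\]
It increases with $m$. If $m\sim\theta\log N/\log\log N$, it tends to zero for $\theta<4$ and to infinity for $\theta>4$. Put
\[
\mathcal R(x,r)=\log\frac{\mu(B_r(x))}{V_mr^mf(x)}.
\]

\begin{lemma}\label{lem:ball}
Let $m\to\infty$ and $\delta\to0$, and write $u=\log\|x\|$. Uniformly for $|u|\le\delta$ and $0<r\le\delta$,
\begin{equation}\label{eq:ball}
\mathcal R(x,r)=\frac s2\,mur^2-\frac s8\,mr^4+o(1+mu^2+mr^4).
\end{equation}
\end{lemma}

\begin{proof}
Let $t=re^{-u}$. The mean of $f/f(x)$ over the sphere of radius $r$ about $x$ is
\[
b_m\int_{-1}^1e^{m\Psi(z)}(1-z^2)^{-3/2}\,dz,\qquad\Psi(z)=\frac12\log(1-z^2)-\frac{e^{su}}s\big[(1+t^2-2tz)^{s/2}-1\big].
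\]
We have $\Psi'(0)=O(t)$ and $\Psi''(z)=-(1+z^2)/(1-z^2)^2+O(t^2)\le-1/2$. So the maximiser $z_*$ tends to zero, and $\Psi''\to-1$ on shrinking neighbourhoods of it. Also
\[
e^{m(\Psi(z)-\Psi(z_*))}(1-z^2)^{-3/2}\le Ce^{-(m-3)(z-z_*)^2/4}.
\]
Substituting $z=z_*+z'/\sqrt m$ and using dominated convergence, we find that the logarithm of the spherical mean is $m\Psi(z_*)+o(1)$.

Put $y=\frac12\log(1-t^2)=-\frac12r^2(1+o(1))$. Then
\begin{align*}
\Psi(t)&=y-e^{su}\,\frac{e^{sy}-1}s=-suy-\frac s2y^2+o(u^2+y^2),\\
\Psi'(t)&=\frac t{1-t^2}\big(e^{s(u+y)}-1\big)=o(|u|+|y|).
\end{align*}
Since $\Psi''\le-1/2$, we have $0\le\Psi(z_*)-\Psi(t)\le\Psi'(t)^2$. This proves \eqref{eq:ball} for the sphere in place of the ball.

The mean over the ball is the expectation of the spherical mean at radius $re^{-E/m}$, where $E$ is standard exponential. This change of radius alters the two main terms of \eqref{eq:ball} by at most $C\delta^3E$, and $\E e^{\pm C\delta^3E}\to1$.
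\end{proof}

\begin{theorem}\label{thm:bias}
For any sequence $m=m(N)$,
\[
\E\big[\HH-H(f)\big]^2\to0\quad\text{if and only if}\quad mN^{-4/m}\to0.
\]
If $m=o(\log N)$, then
\begin{equation}\label{eq:bias}
\E\HH-H(f)=\frac s8\,\kappa+o(1+\kappa).
\end{equation}
If $\liminf m/\log N>0$, then $\liminf\,(\E\HH-H(f))/m>0$.
\end{theorem}

\begin{proof}
By passing to subsequences, it suffices to treat three cases.

First, let $m$ be constant. Then $\kappa\to0$ and Theorem~\ref{thm:CELM} applies.

Second, let $m\to\infty$ with $m=o(L)$, so that $\ell\to0$. Write $\rho=\rho_k(X_1,\mathcal X_N)$, $U=\log\|X_1\|$ and $\mathcal R=\mathcal R(X_1,\rho)$. Since $\mu(B_\rho(X_1))$ has the $\mathrm{Beta}(k,N-k)$ law, its logarithm has mean $\psi(k)-\psi(N)$. Therefore
\[
\E\HH-H(f)=-\E\mathcal R+O(1/N).
\]
We also have
\begin{equation}\label{eq:Rid}
\mathcal R=\log\big(N\mu(B_\rho(X_1))\big)-m\log(\rho/\ell)-\log(V_mf(X_1)),
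\end{equation}
so $\|\mathcal R\|_2\le Cm$ by Lemma~\ref{lem:basic} and \eqref{eq:dens}. The event $\mathcal E=\{|U|\le m^{-1/4},\ \rho\le e^4\ell\}$ fails with probability at most $Ce^{-c\sqrt m}$. Hence $\E[\mathcal R;\mathcal E^c]\to0$.

On $\mathcal E$, Lemma~\ref{lem:ball} applies and gives $\mathcal R=o(m)$. By \eqref{eq:Rid} and \eqref{eq:dens}, $\rho/\ell\to1$ in probability. Thus the bounded variable $\varrho=\ind_{\mathcal E}\,\rho/\ell$ tends to $1$ in every $L^p$. Using Lemma~\ref{lem:ball} again, together with $m\E U^2\le C$,
\[
\E[\mathcal R;\mathcal E]=\frac s2\sqrt\kappa\;\E[\sqrt m\,U\varrho^2]-\frac s8\,\kappa\,\E\varrho^4+o(1+\kappa).
\]
Here $\E[\sqrt m\,U\varrho^2]=\sqrt m\,\E U+o(1)=o(1)$, and \eqref{eq:bias} follows. The variance tends to zero by Proposition~\ref{prop:low}, so $L^2$ convergence holds exactly when $\kappa\to0$.

Third, let $a\to a_0<\infty$. Then $\kappa\to\infty$. By Proposition~\ref{prop:high} and \eqref{eq:ent},
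\[
\frac{\E\HH-H(f)}m\to a_0+\log r,\qquad r=\sqrt2\,e^{\sqrt{a_0}\,v(0)}.
\]
The limit is positive if $a_0=0$. If $a_0>0$, take $\eta_0$ from Lemma~\ref{lem:rate}(b) with $\xi=0$, and put $t=e^{\sqrt{a_0}\eta_0}$ and $z=\sqrt{a_0}\,Z(0,\eta_0,v(0))$. By the definitions of $Z$ and $J$,
\[
r^2=1+t^2-2tz\ge1-z^2=e^{-2a_0K(0,\eta_0)}.
\]
Hence $a_0+\log r\ge a_0(1-K(0,\eta_0))=a_0I(\eta_0)>0$.
\end{proof}

\section{The power of the test for $\GG(m,s)$}\label{sec:test}
By Theorem~\ref{thm:CELM}, it is small values of the statistic that count against the null hypothesis. Fix $\alpha\in(0,1)$ and $s_0>0$. The test rejects $\GG(m,s_0)$ when $T_{N,k}(m,s_0)$ lies below its exact null $\alpha$-quantile $t_{N,\alpha}$. (The rejection region in \cite{CELM} is printed with the opposite inequality, but the lower tail is the one that gives a consistent test.) This calibration already accounts for the bias under the null.

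\begin{theorem}\label{thm:power}
Let the data follow $\GG(m,s_1)$ with $s_1\neq s_0$, and let $m=m(N)$ be arbitrary.
\begin{enumerate}
\item[(i)] If $s_1<s_0$, the power tends to one.
\item[(ii)] If $s_1>s_0$, put
\[
\kappa_*=\frac4{s_1-s_0}\Big(\frac{s_0}{s_1}-1-\log\frac{s_0}{s_1}\Big).
\]
The power tends to one if $\limsup mN^{-4/m}<\kappa_*$, and to zero if $\liminf mN^{-4/m}>\kappa_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We treat the same three cases as before, with data from $\GG(m,s)$, $s\in\{s_0,s_1\}$, and $\tau=m/s$. If $m$ is constant, then $\kappa\to0$ and the power tends to one by Theorem~\ref{thm:CELM}.

If $m\to\infty$, the expansion $\log[\Gamma(x+b)/(\Gamma(x)x^b)]=b(b-1)/(2x)+O(x^{-2})$, with $x=m/s$ and $b=s_0/s$, gives $(m/s_0)\log\E\|X\|^{s_0}\to(s_0/s-1)/2$. By Lemma~\ref{lem:basic}(a),
\begin{equation}\label{eq:mom}
\frac m{s_0}\log\Big(\frac1N\sum_i\|X_i\|^{s_0}\Big)=\frac12\Big(\frac{s_0}s-1\Big)+o(1)+O_P\big(\sqrt{m/N}\big).
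\end{equation}

Suppose that $m\to\infty$ and $m=o(L)$. Then \eqref{eq:ent}, \eqref{eq:bias}, \eqref{eq:mom} and Proposition~\ref{prop:low} give
\[
T_{N,k}(m,s_0)=\frac s8\,\kappa-\frac12\Big(\frac{s_0}s-1-\log\frac{s_0}s\Big)+o_P(1+\kappa).
\]
Taking $s=s_0$ shows that $t_{N,\alpha}=s_0\kappa/8+o(1+\kappa)$. Under the alternative, therefore,
\[
T_{N,k}(m,s_0)-t_{N,\alpha}=\frac{s_1-s_0}8\,\kappa-\frac12\Big(\frac{s_0}{s_1}-1-\log\frac{s_0}{s_1}\Big)+o_P(1+\kappa).
\]
Both assertions follow in this case.

Finally, suppose that $a\to a_0<\infty$, so that $\kappa\to\infty$. Write $v_s$ and $\Pi_s$ for $v(0)$ and $\Pi$ under $\GG(m,s)$. By Proposition~\ref{prop:high} and \eqref{eq:mom},
\[
T_{N,k}(m,s_0)=A_N+\sqrt{mL}\,\big(v_s+o_P(1)\big),
\]
where the number $A_N$ does not depend on $s$. It suffices to show that $v_s$ is strictly increasing in $s$. Let $s'<s$. A minimiser $\eta_0$ for $\Pi_s(0,v_s)=1$ is non-zero by Lemma~\ref{lem:rate}(b), so $I(\eta_0)$ in \eqref{eq:IGG} decreases strictly when $s$ is replaced by $s'$. Hence $\Pi_{s'}(0,v_s)<1$, and $v_{s'}<v_s$ by Lemma~\ref{lem:rate}(a).
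\end{proof}

\begin{remark}
For the Laplace null and the Gaussian alternative, $\kappa_*=4\log2-2$. The loss of power is a defect of the statistic, since the hypotheses remain easy to distinguish. Indeed, the sample variance of the variables $\sqrt m\log\|X_i\|$ tends to $1/s$ in probability whenever $m,N\to\infty$.
\end{remark}

\appendix
\section{A non-normal limit for the Student distribution}\label{app}
Smoothness, boundedness and isotropy of $f$ do not suffice for Theorem~\ref{thm:main}. The Student law, which serves as an alternative in \cite{CELM}, is a counterexample.

\begin{example}
Fix $\nu>0$ and let $X_i=Z_i/\sqrt{G_i}$, with independent $Z_i\sim N(0,I_m)$ and $G_i\sim\chi^2_\nu/\nu$. Put $A_i=1/G_i$, with order statistics $A_{(1)}<\dots<A_{(N)}$. For fixed $N$ and $m\to\infty$, we have $\|X_i-X_j\|^2/m\to A_i+A_j$ for $i\ne j$. So $2\HH/m$, after subtraction of a constant, converges in law to
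\[
\Omega_N=\frac1N\sum_{i=1}^N\log(A_i+A_i').
\]
Here $A_i'=A_{(k+1)}$ if $A_i\le A_{(k)}$, and $A_i'=A_{(k)}$ otherwise.

Gamma laws lie in the Gumbel domain of attraction. There are thus constants $d_N\sim\log N$ such that, for each fixed $j$, $\nu/(2A_{(j)})-d_N$ converges in law to $-\log\Gamma_j$, where $\Gamma_j$ is Gamma distributed with shape $j$ and unit scale. With $\varepsilon_N=\nu/(2d_N)$, it follows that
\[
\frac{d_N}{\varepsilon_N}\,(A_{(k)}-\varepsilon_N)\to\log\Gamma_k\ \text{ in law},\qquad\frac{A_{(k+1)}}{A_{(k)}}\to1\ \text{ in probability}.
\]
For $x\ge0$ the derivative of $\log(A_i+x)$ differs from $G_i$ by at most $xG_i^2$, and $\E G_i=1$. Hence
\[
\Omega_N=\frac1N\sum_{i=1}^N\log(A_i+\varepsilon_N)+(A_{(k)}-\varepsilon_N)(1+o_P(1))+O_P(1/N).
\]
The first term has variance $O(1/N)$, while the second fluctuates on the scale $(\log N)^{-2}$. By a diagonal argument, if $m(N)$ grows fast enough then $\HH$, suitably centred and scaled, converges in law to $\log\Gamma_k$. By the convergence of types theorem, no centring and scaling gives a non-degenerate normal limit.
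\end{example}

\end{document}
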